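# Serial versus Parallel Block Coordinate Minimization: Sharp Comparison Theorems for Positive Definite Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper compares serial (Gauss–Seidel) and parallel (Jacobi) block coordinate minimization on the same problem, an arbitrary positive definite quadratic with $n$ blocks. Let $T$ be the number of serial sweeps, in a fixed ordering, that divide the optimality gap by four from every starting point. For every such problem and 99% of the orderings, the parallel method achieves this reduction in $O(T^2)$ rounds, and its Chebyshev acceleration in $O(T)$ rounds, with absolute constants. The proof rests on a lower bound for the serial method that holds for every Hessian in this class. For an arbitrary ordering, the bounds become $O(Tn^{1-1/(7T)})$ and its square root. For $T$ above an absolute constant, all four bounds are sharp up to constants, including the constant multiplying $1/T$. The unaccelerated bounds are sharp for constant step sizes, and the accelerated ones for all methods that combine block corrections linearly. We apply the results to group Ridge regression and, locally, to nondegenerate smooth and group Lasso problems.

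**Keywords:** Block coordinate minimization, Parallel methods, Gauss–Seidel method, Stein–Rosenberg theorem, Lower bounds, Ridge regression.

## 1 Introduction

Block coordinate minimization reduces the minimization of $f(x_1,\dots,x_n)$ to subproblems in a single block. In the serial version, a *sweep* visits the blocks in a fixed ordering, and each subproblem uses the results of the previous ones. In the parallel version, a *round* solves all $n$ subproblems at the current point $x$. A coordinator then moves to $x+s(\xi-x)$, where $\xi$ collects the block minimizers and $s$ is a step size. With $n$ workers, a round is ideally $n$ times faster than a sweep. The value of parallelization therefore depends on how many rounds it takes to replace a given number of sweeps.

Calafiore [2] proposed a backtracking rule for $s$ and measured this exchange rate on random problems. He reports averages of 132 rounds against 1205 sweeps for group Ridge regression, and 642 against 618 for the group Lasso. He suggests that the number of rounds is at most of the order of the number of sweeps. The rate proved in [2] loses a factor $n$, and other analyses of parallel methods involve a spectral radius or a degree of separability [1, 12]. No upper bound alone can settle the suggestion, since one also needs a *lower* bound for the serial method on the problem at hand.

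Classical comparisons of this kind require special structure. The Stein–Rosenberg theorem [14] assumes a nonnegative Jacobi matrix, Young's theory assumes a consistent ordering (see [17]), and the comparison in [13] assumes isotonicity. For general positive definite matrices, the estimates in [3, 10, 11] bound the number of sweeps from above. Sun and Ye [15] showed that an estimate of this type is nearly attained by one family of matrices with constant off-diagonal entries; see also [6]. The identity of Xu and Zikatanov [18] gives the exact contraction of a single sweep, but Proposition 6 below shows that two sweeps can behave very differently from one. We know of no earlier dimension-free bound on rounds in terms of the number of sweeps that covers all positive definite matrices.

In this paper we determine the exchange rate for positive definite quadratics. All counts refer to dividing the optimality gap by four from the worst starting point. For $T$ above an absolute constant, the largest possible numbers of rounds are as follows.

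| $T$ sweeps suffice for | Best constant step size | Best linear use of block corrections |
|---|---|---|
| at least half of the orderings ($n$ unrestricted) | $\Theta(T^2)$ | $\Theta(T)$ |
| at least one ordering of $n\ge 6$ blocks | $\Theta\big(Tn^{1-\Theta(1/T)}\big)$ | $\Theta\big(\sqrt T\,n^{1/2-\Theta(1/T)}\big)$ |

Thus, on quadratics, the suggestion of [2] is correct for typical orderings once the coordinator adds momentum. For exceptional orderings it fails by a power of $n$, whatever weights and step sizes are used.

The first row comes from a lower bound of independent interest. Let $\mu$ and $\lambda$ be the extreme eigenvalues of the block-normalized Hessian. For every positive definite quadratic and 99% of the orderings,

$$T\ \ge\ c\left(\frac1\mu+\mu\lambda^2\right).$$

No better function of $\mu$ and $\lambda$ is possible, up to the absolute constant $c$. The eigenvalue $\lambda$, usually viewed as the obstacle to parallel updates [1], therefore obstructs the serial method too. When $\mu$ is bounded below, the quadratic slowdown exhibited in [15] occurs for every matrix and most orderings.

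Section 2 fixes the setting. Sections 3 and 4 prove the comparisons for most orderings and for all orderings. Section 5 shows that they are sharp. Section 6 treats regression problems, and Section 7 concludes.

## 2 Setup and preliminaries

**Assumption 1** *The variable $x\in\mathbb R^N$ is partitioned into $n\ge2$ blocks, and $f(x)=f^*+\frac12(x-x^*)^\top H(x-x^*)$ with $H\succ0$.*

This assumption holds throughout, except in Section 6.2. Let $D$ be the block diagonal part of $H$. Block minimization is invariant under changes of variables within blocks, so we replace $H$ by $A=D^{-1/2}HD^{-1/2}$, whose diagonal blocks are identities. Its extreme eigenvalues satisfy $0<\mu\le1\le\lambda\le n$. We set

$$\kappa=\lambda/\mu,\qquad e=x-x^*,\qquad \|e\|_A^2=e^\top Ae .$$

Norms are Euclidean or spectral unless indicated, and extend to complex vectors in the usual way. The letters $c,C$ denote positive absolute constants, which may change from line to line.

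### 2.1 The serial method

For an ordering $\sigma$, let $L$ contain the blocks $A_{jl}$ for which $j$ comes after $l$, and zeros elsewhere. A sweep maps $e$ to $G_\sigma e$, where

$$G_\sigma=I-X^{-1}A,\qquad X=I+L .$$

Each block minimization lowers $\|e\|_A^2$ by the squared length of its correction. Hence

$$\|e\|_A^2-\|G_\sigma e\|_A^2=\|X^{-1}Ae\|^2. \tag{1}$$

**Definition 1** The *serial count* $T_\sigma$ is the least $k$ such that $\|G_\sigma^k\|_A\le1/2$.

We will use the standard triangular truncation bound. If $0\preceq M\preceq tI$ has $n$ block rows, its strictly triangular part has norm at most $t\lceil\log_2n\rceil/2$. To see this, bisect the index set recursively; each level contributes a direct sum of submatrices of $M-tI/2$. Together with (1), this gives the known estimate (cf. [10, 15])

$$T_\sigma\le C\lambda^2(\log n)^2/\mu. \tag{2}$$

The ordering enters through the skew-symmetric matrix $S=L-L^\top$. Define

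$$K_\sigma=A^{-1/2}SA^{-1/2},\qquad Z=A^{-1}+K_\sigma,\qquad \tau_\sigma(A)=\|A^{-1/2}XA^{-1/2}\|.$$

Since $2X=A+I+S$, we have

$$\tau_\sigma(A)=\tfrac12\|I+Z\|,\qquad \tilde G\doteq A^{1/2}G_\sigma A^{-1/2}=I-2(I+Z)^{-1}. \tag{3}$$

Since $K_\sigma$ is normal,

$$\|K_\sigma\|=\max_{0\ne x\in\mathbb C^N}\frac{|x^{\mathsf H}Sx|}{x^{\mathsf H}Ax}. \tag{4}$$

### 2.2 Parallel methods

A *block correction* at $x$ is the displacement produced by minimizing over one block.

**Definition 2** A *linear parallel method* starts from $x(0)$. In each round it computes any number of block corrections at points of $x(0)+V$, where $V$ is the span of the corrections from earlier rounds. Its output lies in $x(0)$ plus the span of all computed corrections. The *parallel count* $R$ is the least $k$ such that, for every starting point, some such method divides the optimality gap by four in $k$ rounds.

The coefficients are unrestricted. The class therefore includes every choice of weights and step sizes in [2], as well as momentum and conjugate gradients.

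The standard algorithm of [2, Section 3.2.2] tries $s=1,\beta,\beta^2,\dots$, with $\beta\in(0,1)$, until

$$f(x+s(\xi-x))\le f(x)-s\textstyle\sum_j\Delta_j. \tag{5}$$

Here $\Delta_j$ is the decrease achieved by block $j$ alone. If a trial step falls below $1/n$, the algorithm uses $s=1/n$, which satisfies (5) by convexity. The following facts are elementary.

**Proposition 1** *With the best constant step size, the parallel method needs between $\kappa/4$ and $\lceil\kappa\rceil$ rounds to divide the gap by four from every starting point. Each round of the algorithm of [2] multiplies the gap by at most $1-\beta/\kappa$. Chebyshev acceleration needs at most $\lceil\sqrt\kappa\rceil$ rounds, so $R\le2\sqrt\kappa$.*

**Proof.** We have $\xi-x=-g$, with $g=Ae$. The best constant step gives an iteration matrix of norm $(\kappa-1)/(\kappa+1)$, which is symmetric. After $k$ Chebyshev steps the error factor is at most $2\exp(-2k/\sqrt\kappa)$; see [17]. This proves the first and last claims.

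Next, $\sum_j\Delta_j=\|g\|^2/2\ge\mu(f(x)-f^*)$, and (5) is equivalent to $s\,g^\top Ag\le\|g\|^2$. Every $s\le1/\lambda$ passes the test, so the step taken is at least $\beta/\lambda$. $\square$

### 2.3 Slow modes of a sweep

The matrix $G_\sigma$ can be far from normal, so we work with approximate eigenvectors, as in [16].

**Proposition 2** *For every ordering,*

$$4T_\sigma\ \ge\ \max\left\{1/\mu,\ \|K_\sigma\|,\ \mu\|K_\sigma\|^2\right\}.$$

**Proof.** Suppose that $w\neq0$, $|\zeta|=1$ and $\|\tilde Gw-\zeta w\|\le\eta\|w\|$. By (1), $\tilde G$ is a contraction, so $\|\tilde G^kw-\zeta^kw\|\le k\eta\|w\|$. Thus $\|\tilde G^k\|\ge1-k\eta$, and $T_\sigma\ge1/(2\eta)$.

Take $w=(I+Z)y$ with $\|y\|=1$. By (3), $\tilde Gw-w=-2y$. Choosing $\zeta=1$ and maximizing over $y$ gives $4T_\sigma\ge\|I+Z\|$. The symmetric and skew-symmetric parts of $I+Z$ give the first two bounds.

For the third, choose $y$ with $K_\sigma y=\mathrm ity$, where $t=\|K_\sigma\|$, and let $\zeta=(\mathrm it-1)/(\mathrm it+1)$. Then

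$$\tilde Gw-\zeta w=\frac{2A^{-1}y}{1+\mathrm it},\qquad \|w\|\ge|y^{\mathsf H}w|\ge t .$$

If $t>0$, we may therefore take $\eta=2/(\mu t^2)$. $\square$

## 3 Comparison for most orderings

Fix $\delta\in(0,1)$ and put $\ell=\log(2/\delta)$. To bound (4) from below, we multiply a top eigenvector of $A$ by a phase that makes one full turn during the sweep. The matrix $A$ does not depend on the ordering, so the phases cancel in the denominator. The signs in $S$ are correlated with the phases, so the numerator stays large.

We use McDiarmid's inequality [8]. If changing the $j$-th of several independent variables changes $Y$ by at most $c_j$, then each of the events $\pm(Y-\mathbb EY)\ge u$ has probability at most $\exp(-2u^2/\sum_jc_j^2)$.

**Proposition 3** *If $\lambda\ge512\,\ell$, then $\|K_\sigma\|\ge\lambda/(56\,\ell)$ for all but a fraction $\delta$ of the orderings.*

**Proof.** Generate a uniform ordering by sorting independent uniform variables $t_1,\dots,t_n\in[0,1]$. Let $v=(v_1,\dots,v_n)$ be a real unit eigenvector for $\lambda$, and put

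$$a_{jl}=v_j^\top A_{jl}v_l,\qquad x_j=\exp(-2\pi\mathrm it_j)\,v_j .$$

Then $\sum_ja_{jj}=1$ and $\sum_{j,l}a_{jl}=\lambda$.

*The numerator.* Since $S_{jl}=\operatorname{sign}(t_j-t_l)A_{jl}$,

$$x^{\mathsf H}Sx=\mathrm iY,\qquad Y=\sum_{j\ne l}a_{jl}\sin(2\pi|t_j-t_l|).$$

From $\int_0^12(1-u)\sin(2\pi u)\,du=1/\pi$ we get $\mathbb EY=(\lambda-1)/\pi\ge\lambda/4$.

Fix $j$, and let $w$ have blocks $\operatorname{sign}(a_{jl})v_l$. The Cauchy–Schwarz inequality in the $A$-inner product gives

$$\sum_l|a_{jl}|=v_j^\top(Aw)_j\le\|v_j\|\,\|w\|_A\le\sqrt\lambda\,\|v_j\|.$$

Changing $t_j$ thus changes $Y$ by at most $4\sqrt\lambda\|v_j\|$. The squares of these bounds sum to $16\lambda$, so

$$\mathbb P(Y\le\lambda/8)\le\exp(-\lambda/512)\le\delta/2 .$$

*The denominator.* The phases are independent and centered, so $\mathbb E\|x\|_A^2=1$. Changing $t_j$ changes $\|x\|_A$ by at most $2\|v_j\|$. Therefore

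$$\mathbb P\big(\|x\|_A\ge1+\sqrt{2\ell}\big)\le\exp(-\ell)=\delta/2 .$$

Since $\ell\ge\log2$, we have $(1+\sqrt{2\ell})^2\le7\ell$. Outside the two exceptional events, (4) gives the claim. $\square$

**Theorem 1** *Under Assumption 1, all but a fraction $\delta$ of the orderings satisfy*

$$T_\sigma\ge c\left(\frac1\mu+\frac{\mu\lambda^2}{\ell^2}\right),\qquad \kappa\le C\ell\,T_\sigma^2,\qquad R\le C\sqrt\ell\;T_\sigma .$$

*The last bound is achieved by Chebyshev acceleration of the parallel method.*

**Proof.** We always have $1/\mu\le4T_\sigma$. If $\lambda\ge512\ell$, Propositions 2 and 3 give

$$\lambda\le C\ell\,T_\sigma,\qquad\mu\lambda^2\le C\ell^2T_\sigma$$

outside the exceptional set. If $\lambda<512\ell$, both inequalities hold for every ordering, since $\mu\le1\le T_\sigma$. The first two claims follow, and Proposition 1 gives the third. $\square$

Suppose that $\mu$ is bounded below and $\delta$ is fixed. Then Theorem 1 and (2) show that $T_\sigma$ is of order $\kappa^2$ for these orderings, up to a factor $(\log n)^2$. The parallel method needs only $O(\kappa)$ rounds, even without acceleration.

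It matters that the ordering is kept fixed. If each block is drawn independently and uniformly, $O(n/\mu)$ block minimizations suffice in expectation, whatever the value of $\lambda$; cf. [7].

### 3.1 Asymptotic rates

When $\mu\lambda$ is large, the slow mode is a true eigenvector. The argument follows Kahan's treatment of nearly Hermitian matrices [5].

**Proposition 4** *If $\mu\lambda\ge512\,\ell\lceil\log_2N\rceil$, then for all but a fraction $\delta$ of the orderings the spectral radius satisfies $\rho(G_\sigma)\ge1-C\ell^2/(\mu\lambda^2)$.*

**Proof.** In a Schur basis for $Z$, the strictly upper triangular part of $Z$ equals that of $Z+Z^\top=2A^{-1}$. Its norm is at most $\lceil\log_2N\rceil/\mu$. By Proposition 3, $Z$ has an eigenvalue $z$ with

$$|z|\ge\|K_\sigma\|-\lceil\log_2N\rceil/\mu\ge c\lambda/\ell,\qquad0<\operatorname{Re}z\le1/\mu .$$

The corresponding eigenvalue $\zeta=(z-1)/(z+1)$ of $G_\sigma$ satisfies $1-|\zeta|^2=4\operatorname{Re}z/|1+z|^2$. $\square$

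Without such a condition, the spectral radius cannot replace $T_\sigma$ in Theorem 1. Consider

$$f(x)=(x_0+x_1+\dots+x_m)^2+x_1^2+\dots+x_m^2 .$$

After $x_0$ is minimized, the first term vanishes. The next pass over the other variables is then triangular, with diagonal entries $1/2$. Cyclic shifts of an ordering preserve the spectrum, so $\rho(G_\sigma)=1/2$ for every $\sigma$. Yet the vectors $(0,1,\dots,1)$ and $(-m,1,\dots,1)$ show that $\lambda\ge(m+1)/2$ and $\mu\le1/(m+2)$. By Proposition 2, $T_\sigma\ge m/4$.

## 4 Comparison for all orderings

For an arbitrary ordering, a small serial count still confines the numerical range of $I+2L$ to a sector. This limits how fast $\lambda$ can grow with $n$. The link between sectors and power growth is classical in prediction theory [4], which also motivates the family in Section 4.1.

**Theorem 2** *Under Assumption 1, every ordering satisfies*

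$$\kappa\le22\,T_\sigma\,n^{1-1/(7T_\sigma)},\qquad R\le10\sqrt{T_\sigma}\;n^{1/2-1/(14T_\sigma)} .$$

**Proof.** If $K_\sigma=0$, then $A=I$ and the claim is immediate. Otherwise let $\alpha=\frac2\pi\arctan\|K_\sigma\|$. Number the blocks according to $\sigma$, define $v$ and $a_{jl}$ as in Proposition 3, and set

$$h(z)=1+2\sum_{j>l}a_{jl}z^{j-l}.$$

This polynomial has degree less than $n$, with $h(0)=1$ and $h(1)=\lambda$.

For $|z|=1$ and $x_j=z^{-j}v_j$, we have $h(z)=x^{\mathsf H}Ax+x^{\mathsf H}Sx$. By (4), $\operatorname{Re}h>0$ and $|\arg h|\le\pi\alpha/2$ on the unit circle. The Poisson formula extends both properties to the disk. Hence $h^{1/\alpha}$ is analytic there, has nonnegative real part, and equals $1$ at the origin. The Schwarz lemma gives

$$|h(z)|\le\left(\frac{1+|z|}{1-|z|}\right)^\alpha .$$

Apply the maximum principle to $h(z)/z^{n-1}$ on $|z|\ge1-1/n$. It yields

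$$\lambda\le(1-1/n)^{-(n-1)}(2n)^\alpha\le2\mathrm e\,n^\alpha .$$

Proposition 2 gives $1/\mu\le4T_\sigma$ and

$$\alpha\le1-\frac2\pi\arctan\frac1{4T_\sigma}\le1-\frac1{7T_\sigma}.$$

This bounds $\kappa$, and Proposition 1 then bounds $R$. $\square$

### 4.1 A family with bounded sector

For $\alpha\in(0,1)$, let $J$ be the $m\times m$ lower triangular Toeplitz matrix whose first column lists the Taylor coefficients of $(1-z)^{-\alpha}$. Put $P_\alpha=(J+J^\top)/2$, which has unit diagonal. Write $\mathbf 1$ for the vector of ones.

**Proposition 5** *With scalar blocks in the natural ordering,*

$$P_\alpha\succeq2^{-\alpha}I,\qquad\|K_\sigma\|\le\tan\frac{\pi\alpha}2,\qquad\frac{\mathbf 1^\top P_\alpha\mathbf 1}{m}\ge\left(\frac{m+1}2\right)^\alpha .$$

*If $\alpha=1-1/t$ with $t\ge3$, then $\tau_\sigma(P_\alpha)\le t$.*

**Proof.** For $|z|<1$, the number $w=1/(1-z)$ has $\operatorname{Re}w>1/2$. Concavity of $\log\cos$ gives $\operatorname{Re}(w^\alpha)\ge(\operatorname{Re}w)^\alpha$. So $(1-z)^{-\alpha}$ takes its values in the closed convex set

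$$\Omega=\{\zeta:\ \operatorname{Re}\zeta\ge2^{-\alpha},\ |\arg\zeta|\le\pi\alpha/2\}.$$

For a unit vector $x\in\mathbb C^m$,

$$x^{\mathsf H}Jx=\lim_{r\uparrow1}\frac1{2\pi}\int_0^{2\pi}(1-r\mathrm e^{\mathrm i\phi})^{-\alpha}\Big|\sum_jx_j\mathrm e^{\mathrm ij\phi}\Big|^2d\phi\ \in\ \Omega .$$

Since $J=P_\alpha+S$, the first two claims follow.

Next, $\mathbf 1^\top J\mathbf 1$ is the coefficient of $z^{m-1}$ in $(1-z)^{-\alpha-2}$. Thus

$$\frac{\mathbf 1^\top P_\alpha\mathbf 1}m=\prod_{j=2}^m\Big(1+\frac\alpha j\Big)\ge\prod_{j=2}^m\Big(1+\frac1j\Big)^\alpha=\Big(\frac{m+1}2\Big)^\alpha .$$

Finally, (3) gives $\tau_\sigma\le\frac12\big(3+\cot\frac\pi{2t}\big)\le\frac32+\frac t\pi\le t$. $\square$

### 4.2 One sweep and two sweeps

**Proposition 6** *If $T_\sigma=1$, then $\kappa\le9$. For every even $n$, there is a problem with $n$ scalar blocks and an ordering such that $T_\sigma\le2$ and $\kappa\ge(n/4)^{1/10}$.*

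**Proof.** If $T_\sigma=1$, then (1) gives $\|A^{-1/2}Xd\|^2\le\frac43\|d\|^2$ for all $d$. For a unit eigenvector $d$ of $A$ with eigenvalue $t$, it follows that $(1+t)/2=d^\top Xd\le\sqrt{4t/3}$. Hence $1/3\le t\le3$.

For the second claim, take $P=P_{1/10}$ of order $m=n/2$, let $a^2=7/16$, and consider

$$B=\begin{pmatrix}P&aP^{1/2}\\ aP^{1/2}&I\end{pmatrix}$$

with error $(x,v)$ and the natural ordering. Proposition 5 gives the bound on $\kappa(B)$.

After any sweep, $v=-aP^{1/2}x$, and the squared error norm is $\frac9{16}\|x\|_P^2$. Let $X$ and $Z$ refer to $P$. The next sweep maps $x$ to $x-\frac9{16}X^{-1}Px$. By (3), it maps $P^{1/2}x=(I+Z)y$ to $(Z-\frac18I)y$. Expanding squares shows that

$$\|(Z-\tfrac18I)y\|\le\tfrac12\|(I+Z)y\|\iff\|(Z-\tfrac12I)y\|\le\tfrac34\|y\|.$$

The right side holds because $\|Z-\frac12I\|\le2^{1/10}-\frac12+\tan\frac\pi{20}<\frac34$. So the second sweep halves the error. $\square$

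## 5 Sharpness of the comparisons

### 5.1 Damping the slow modes

The proof of Proposition 2 shows that $T_\sigma\ge\tau_\sigma/2$. The converse fails, because a sweep can rotate the error while barely shrinking it. We now show that two extra blocks can absorb such oscillations.

Let $A\succ0$ have identity diagonal blocks, and let $F$ be any matrix with $F^\top F=A$. For $\varepsilon\in(0,1/2]$, define

$$B=\begin{pmatrix}A&0&aF^\top\\0&I&bI\\aF&bI&I\end{pmatrix},\qquad a=\sqrt{\varepsilon/2},\quad b=\sqrt{1-\varepsilon}. \tag{6}$$

We write the error as $(x,z,v)$, where $z$ and $v$ are the new blocks.

**Proposition 7** *We have $\varepsilon\mu(A)/4\le\mu(B)\le\varepsilon$ and $\lambda(A)\le\lambda(B)\le2\lambda(A)$. If $\tau\ge1$ and $\tau_\sigma(A)\le\tau$, then the serial count of $B$ in the ordering $(\sigma,z,v)$ is at most*

$$800\,(1/\varepsilon+\varepsilon\tau^2).$$

*If $\tau_\sigma(A)\le\tau$ for all $\sigma$, this bound plus one holds for every ordering of the blocks of $B$.*

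**Proof.** When $A=F=1$, the eigenvalues of (6) are $1$ and $1\pm\sqrt{1-\varepsilon/2}$, which lie in $[\varepsilon/4,2]$. Applying this to $(Fx,z,v)$ gives

$$\tfrac\varepsilon4\operatorname{diag}(A,I,I)\preceq B\preceq2\operatorname{diag}(A,I,I).$$

The remaining spectral bounds follow from the principal submatrices for $x$ and for $(z,v)$, since $1-b\le\varepsilon$.

Put $y=Fx$, $u=\sqrt\varepsilon z$ and $r=by/\sqrt2-u$. Completing squares, the squared error norm is

$$\mathcal E=\tfrac12\|y\|^2+\|r\|^2+\|v+ay+bz\|^2. \tag{7}$$

Let the subscript $k$ denote values after $k$ sweeps. For $k\ge1$ the last term of (7) vanishes, and substitution in the update equations gives

$$X(x_k-x_{k+1})=F^\top\Big(\frac{y_k}2+\frac{b\,r_k}{\sqrt2}\Big),\qquad u_{k+1}=u_k+\varepsilon r_k. \tag{8}$$

The update of $z$ lowers $\mathcal E$ by $\|z_{k+1}-z_k\|^2=\varepsilon\|r_k\|^2$. Hence

$$\sum_{k\ge1}\|r_k\|^2\le\mathcal E_0/\varepsilon. \tag{9}$$

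It remains to control $y$ by $r$. Let $q=\lceil\tau\rceil$ and $W_k=\sum_{j=k}^{k+q-1}\|r_j\|$. Sum the first equation of (8) over these indices and multiply by $FA^{-1}$. The matrix $FA^{-1}F^\top$ is an orthogonal projection that fixes each $y_j$, and $\|FA^{-1}Xd\|\le\tau\|Fd\|$ for all $d$. Thus

$$\Big\|\sum_{j=k}^{k+q-1}y_j\Big\|\le2q\|y_k-y_{k+q}\|+2W_k .$$

Also, $y=(\sqrt2/b)(u+r)$ with $\sqrt2/b\le2$. The second equation of (8) therefore gives

$$\|y_j-y_k\|\le2\big(\|r_j\|+\|r_k\|+\varepsilon W_k\big),\qquad k\le j\le k+q .$$

Writing $qy_k=\sum_jy_j+\sum_j(y_k-y_j)$, we obtain

$$\|y_k\|\le6\|r_k\|+4\|r_{k+q}\|+(6\varepsilon+4/q)W_k .$$

By the triangle inequality for square-summable sequences,

$$\sum_{k\ge1}\|y_k\|^2\le(14+6\varepsilon q)^2\sum_{k\ge1}\|r_k\|^2 .$$

Since $\mathcal E_k$ is nonincreasing and $q\le2\tau$, equations (7) and (9) yield

$$k\,\mathcal E_k\le\sum_{j\ge1}\mathcal E_j\le(197/\varepsilon+144\,\varepsilon\tau^2)\,\mathcal E_0 .$$

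This proves the bound on the serial count.

Finally, every ordering has a cyclic shift that ends with $v$. The update of $z$ commutes with those of $x$, so this shift is equivalent to an ordering $(\sigma,z,v)$. Any $k+1$ original sweeps contain $k$ consecutive shifted sweeps, and no update increases $\mathcal E$. $\square$

### 5.2 A problem that is hard for all linear parallel methods

A large condition number alone does not force a large $R$. We combine Proposition 7 with the chain argument used in lower bounds for first-order methods [9].

**Proposition 8** *Let $P\succ0$ have order $m\ge2$ and unit diagonal. Suppose that $\tau\ge1$, $\tau_\sigma(P)\le\tau$ and $\Lambda\doteq\mathbf 1^\top P\mathbf 1/m\ge1$. Then there is a problem with $m+2$ blocks and an ordering whose serial count is at most $3200\tau$, while*

$$R\ge\sqrt{\Lambda\tau}/8 .$$

*If $\tau_\sigma(P)\le\tau$ for all $\sigma$, then every ordering has serial count at most $3200\tau+1$.*

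**Proof.** Let

$$Q=(1+\eta)I-\eta\mathbf 1\mathbf 1^\top,\qquad\eta=\frac{1-1/\tau}{m-1}.$$

This matrix has unit diagonal, $Q\mathbf 1=\mathbf 1/\tau$, and $Q\succeq I/\tau$. Its lower triangular part, diagonal included, has norm at most $2$. So $\tau_\sigma(Q)\le2\tau$ for all orderings.

Put $h=\lceil\sqrt{\Lambda\tau}\rceil$. Let $\Pi$ be the cyclic shift on $\mathbb R^{2h+1}$, whose coordinates we call *levels* $-h,\dots,h$. The matrices $D_\pm=(I\pm\Pi)/2$ satisfy $D_-^\top D_-+D_+^\top D_+=I$. Define

$$F=\begin{pmatrix}P^{1/2}\otimes D_-\\Q^{1/2}\otimes D_+\end{pmatrix},\qquad A=F^\top F=P\otimes D_-^\top D_-+Q\otimes D_+^\top D_+ .$$

Then $A\succ0$ has $m$ identity diagonal blocks. Its triangular part $X$ splits into the corresponding two terms. Bounding each term and applying Cauchy–Schwarz gives $|w^\top Xx|\le2\tau\|w\|_A\|x\|_A$, that is, $\tau_\sigma(A)\le2\tau$. Form $B$ as in (6), with $\varepsilon=1/(2\tau)$. Proposition 7 gives the serial counts.

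For the lower bound, let $p(x)=(\mathbf 1^\top P\otimes I)x/(m\Lambda)\in\mathbb R^{2h+1}$, and let $p_0(x)$ be its entry at level $0$. Starting from the origin, minimize

$$f(x,z,v)=\tfrac12\|(x,z,v)\|_B^2-p_0(x).$$

By (7), $\min_{z,v}f=\frac14x^\top Ax-p_0(x)$.

First take $x=\mathbf 1\otimes w$, where $w_j=t(1-|j|/h)$. Then $p_0(x)=t$ and

$$x^\top Ax\le mt^2\Big(\frac\Lambda{2h}+\frac h\tau\Big)\le3mt^2\sqrt{\Lambda/\tau}.$$

Optimizing over $t$ gives

$$f^*\le-\frac{\sqrt{\tau/\Lambda}}{3m}. \tag{10}$$

Each scalar variable of $(x,z,v)$ carries a level. The matrix $B$ couples only equal or cyclically adjacent levels, its diagonal blocks are identities, and the linear term lives on level $0$. By induction, after $k$ rounds with $1\le k\le h$, any linear parallel method is supported on the levels $|j|<k$.

For such a point, $p=p(x)$ vanishes at levels $\pm k$. Apply Cauchy–Schwarz first in the $P$-inner product, and then along the two paths from $0$ to $\pm k$:

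$$x^\top Ax\ge m\Lambda\|D_-p\|^2\ge\frac{m\Lambda\,p_0^2}{2k}.$$

Hence $f\ge-2k/(m\Lambda)$. Dividing the initial gap by four requires $f\le\frac34f^*$, and (10) then forces $k\ge\sqrt{\Lambda\tau}/8$. $\square$

### 5.3 Matching lower bounds

**Theorem 3** *The following problems exist, all satisfying Assumption 1.*

*(a) For every $\varepsilon\in(0,1/2]$ and integer $m\ge2$: a problem with $\varepsilon/8\le\mu\le\varepsilon$ and $(m+1)/2\le\lambda\le m+1$, such that $T_\sigma\le C(1/\mu+\mu\lambda^2)$ for every ordering.*

*(b) For every $T\ge C$: a problem with $T_\sigma\le T$ for every ordering, while $R\ge cT$ and $\kappa\ge cT^2$.*

*(c) For every $T\ge C$ and $n\ge6$: a problem with $n$ blocks and an ordering such that $T_\sigma\le T$ and*

$$R\ge c\sqrt T\,n^{1/2-C/T}.$$

*There is also a problem with $n$ scalar blocks and an ordering such that $T_\sigma\le T$ and $\kappa\ge cTn^{1-C/T}$.*

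**Proof.** Let $P=(I+\mathbf 1\mathbf 1^\top)/2$ have order $m$; it belongs to the family studied in [15]. Its smallest eigenvalue is $1/2$, and $\lambda(P)=\Lambda=(m+1)/2$. For every ordering, $\|X\|\le(m+1)/2$, so $\tau_\sigma(P)\le m+1$.

Proposition 7, applied to $P$, proves (a). For (b), apply Proposition 8 with $\tau=m+1=\lfloor T/3201\rfloor$, and use $\kappa\ge R^2/4$.

For (c), let $t=T/3200\ge3$ and $\alpha=1-1/t$. Take $P_\alpha$ of order $n-2$. Proposition 5 gives $\tau_\sigma(P_\alpha)\le t$ and $\Lambda\ge\max\{1,cn^\alpha\}$, so Proposition 8 yields the bound on $R$.

For scalar blocks, apply Proposition 7 to $P_\alpha$ of order $\lfloor n/3\rfloor$, with $F=P_\alpha^{1/2}$ and $\varepsilon=1/t$. The serial count is at most $1600t$, and $\kappa\ge\Lambda/\varepsilon\ge cTn^\alpha$. Splitting $z$ and $v$ into consecutive scalar blocks leaves the sweep unchanged, because their diagonal blocks are identities. Adding at most two uncoupled variables gives exactly $n$ blocks. $\square$

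## 6 Application to group Ridge regression and the group Lasso

### 6.1 Ridge regression

Consider

$$f(x)=\frac12\Big\|y-\sum_{j=1}^n\Phi_jx_j\Big\|^2+\frac\nu2\|x\|^2,\qquad y\in\mathbb R^p,\quad\nu>0 .$$

Let $d_j=\operatorname{tr}\big(\Phi_j(\Phi_j^\top\Phi_j+\nu I)^{-1}\Phi_j^\top\big)$ be the effective degrees of freedom of group $j$.

**Proposition 9** *Suppose that $\|\Phi_j\|^2\le\Gamma\nu$ for all $j$. For all but a fraction $\delta$ of the orderings,*

$$\frac{T_\sigma}\kappa\ \ge\ \frac{c}{(1+\Gamma)^2\ell^2}\cdot\frac1p\sum_{j=1}^nd_j .$$

**Proof.** Since $H\succeq\nu I$ and $D\preceq(1+\Gamma)\nu I$, we have $\mu\ge1/(1+\Gamma)$. With $\Phi=[\Phi_1\ \cdots\ \Phi_n]$, we also have $\lambda\ge\|\Phi D^{-1}\Phi^\top\|\ge\frac1p\sum_jd_j$. Theorem 1 gives $T_\sigma/\kappa\ge c\mu^2\lambda/\ell^2$. $\square$

The algorithm of [2] needs $O(\kappa/\beta)$ rounds. For fixed $\Gamma$, $\beta$ and $\delta$, it therefore needs fewer rounds than the serial method needs sweeps once $\sum_jd_j/p$ is large enough. When the groups are independent and identically distributed, as in [2], the natural ordering is equivalent in distribution to a random one. The conclusion agrees qualitatively with the Ridge experiment there, although our constants are too crude to predict the reported counts.

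### 6.2 Nonquadratic objectives near a solution

**Proposition 10** *Let $f$ be convex, and twice continuously differentiable near a minimizer $x^*$ with $\nabla^2f(x^*)\succ0$. Suppose that, for at least half of the orderings, $T$ sweeps divide the gap by four from every point near $x^*$. Then, from every point close enough to $x^*$, one round of the algorithm of [2] multiplies the gap by at most $1-c\beta/T^2$.*

**Proof.** Normalize $H=\nabla^2f(x^*)$ as in Section 2. By the implicit function theorem, the sweep map is differentiable at $x^*$, with derivative $G_\sigma$. The hypothesis therefore gives $T_\sigma\le T$ for at least half of the orderings. Theorem 1 with $\delta=1/4$ yields $\kappa\le CT^2$.

As $e\to0$, the identities in the proof of Proposition 1 hold with errors $o(\|e\|)$ for vectors and $o(\|e\|^2)$ for function values, uniformly for $s\in[1/n,1]$. The step taken is thus at least $(\beta-o(1))/\lambda$. By (5), the gap is multiplied by at most $1-\beta/\kappa+o(1)$. $\square$

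For the group Lasso, suppose that the inactive groups satisfy their optimality conditions strictly and that the Hessian on the active groups is positive definite. From nearby points with the correct support, both methods keep the inactive groups at zero. Proposition 10 then applies to the restriction of $f$ to the active groups.

## 7 Conclusions

For positive definite quadratics, we have determined how many parallel rounds may be needed to replace $T$ serial sweeps. For most orderings, $O(T)$ accelerated rounds always suffice, so $n$ workers ideally give a speedup of order $n$ without any sparsity or separability. For exceptional orderings, a bounded number of sweeps can do the work of $n^{1/2-\epsilon}$ rounds of any linear parallel method, for each fixed $\epsilon>0$. Both comparisons are sharp in the sense of Theorem 3.

The counts concern a constant-factor reduction from the worst starting point, and the example in Section 3.1 shows that asymptotic rates obey no such comparison in general. For nonquadratic objectives our results are only local. A global comparison for the group Lasso, including the phase in which the support changes, remains open.

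## References

[1] J.K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin. Parallel coordinate descent for $\ell_1$-regularized loss minimization. In *28th Int. Conf. on Machine Learning*, 2011.

[2] G.C. Calafiore. Parallel block coordinate minimization with application to group regularized regression. *Optimization and Engineering*, 17, 2016.

[3] M. Griebel and P. Oswald. On the abstract theory of additive and multiplicative Schwarz algorithms. *Numerische Mathematik*, 70:163–180, 1995.

[4] H. Helson and G. Szegő. A problem in prediction theory. *Annali di Matematica Pura ed Applicata*, 51:107–138, 1960.

[5] W. Kahan. Spectra of nearly Hermitian matrices. *Proceedings of the American Mathematical Society*, 48:11–17, 1975.

[6] C.-P. Lee and S.J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA Journal of Numerical Analysis*, 39:1246–1275, 2019.

[7] D. Leventhal and A.S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Mathematics of Operations Research*, 35:641–654, 2010.

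[8] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge Univ. Press, 1989.

[9] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] P. Oswald. On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255, 1994.

[11] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numerische Mathematik*, 135:1207–1220, 2017.

[12] P. Richtárik and M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, 156:433–484, 2016.

[13] A. Saha and A. Tewari. On the nonasymptotic convergence of cyclic coordinate descent methods. *SIAM Journal on Optimization*, 23:576–601, 2013.

[14] P. Stein and R.L. Rosenberg. On the solution of linear simultaneous equations by iteration. *Journal of the London Mathematical Society*, 23:111–118, 1948.

[15] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.

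[16] L.N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton Univ. Press, 2005.

[17] R.S. Varga. *Matrix Iterative Analysis*. Springer, 2nd edition, 2000.

[18] J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *Journal of the American Mathematical Society*, 15:573–597, 2002.
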